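# The Exact Uncertainty Size for High-dimensional Robust Portfolios under a Latent Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein robust portfolio needs a radius, and a natural choice is the smallest one at which the true optimal portfolio is optimal under some law in the ball. Wu, Yang, Shang and Zhu (2024) approach this radius through a limit theorem for a surrogate statistic of finitely many factors. We derive the limit law of the exact statistic for the whole $p$-asset portfolio. The factors are latent, the loadings and the idiosyncratic covariance are estimated, the returns are serially dependent, and $p$ may far exceed the sample size $T$. The starting point is an eigenvalue formula for the robust Wasserstein profile that holds in every dimension. We then construct a data-driven radius with asymptotically exact coverage. For the minimum variance portfolio the required radius has order $1/T$, free of $p$, and the robust weights converge at the optimal rate. We also correct the earlier limit theorem, whose radius can have arbitrarily low coverage.

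## 1 Introduction

For a vector $r$ of $p$ asset returns with law $\mathbb P$, the frontier portfolios of Markowitz (1952) solve

$$\min_w\ w^\top S(\mathbb P)w\quad\text{s.t.}\quad w^\top\mathbf 1=1. \tag{1.1}$$

We consider two choices of the risk matrix:

- **(V)** $S(\mathbb P)=\mathrm{Var}_{\mathbb P}(r)$. This gives the minimum variance portfolio, and we put $\tau=0$.
- **(MV)** $S(\mathbb P)=\mathrm E_{\mathbb P}(r-\tau\mathbf 1)(r-\tau\mathbf 1)^\top$ for a fixed $\tau\ne0$. The solution moves along the mean-variance frontier as $\tau$ varies (Li and Ng, 2000).

The true law is unknown. Blanchet, Chen and Zhou (2022; hereafter BCZ) therefore minimize the worst risk over a Wasserstein ball around the empirical law. They select the radius by the robust Wasserstein profile method of Blanchet, Kang and Murthy (2019), with $p$ fixed.

Wu, Yang, Shang and Zhu (2024; hereafter WYSZ) handle large $p$ by placing the ball on $K$ common factors. Their radius comes from their Theorem 2, a limit law for a surrogate of the profile of a $K$-dimensional factor portfolio. That theorem makes no statement about the portfolio of assets, and it does not account for errors in the loadings or in the idiosyncratic covariance.

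This paper makes four contributions. First, we compute the profile in closed form for any center and any dimension (Theorem 1). Second, we center the ball at a fitted factor model and find the limit law of the profile of the true $p$-asset portfolio (Theorem 2, the main result). Third, we give a feasible radius with exact asymptotic coverage and bound the error of the resulting portfolio (Theorems 3 and 4). Fourth, in the original setting of WYSZ, we correct their limit and find the limit of the profile it was meant to bound (Proposition 1).

| | WYSZ, Theorem 2 | Theorems 2 and 3 below |
|---|---|---|
| Statistic | surrogate | exact profile |
| Target portfolio | $K$ factors, $K$ fixed | all $p$ assets, $p\gg T$ allowed |
| Uncertain law | factors | entire return vector |
| Errors in loadings and idiosyncratic covariance | absent | part of the limit law |
| Asymptotic coverage | can be near zero | nominal |

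Our work connects with three lines of research. In robust optimization, Iyengar, Lam and Wang (2022) center the ball at a parametric fit, with a radius large enough to contain the true law. Lin et al. (2024) refine profile asymptotics in fixed dimension, and Aolaritei, Shafiee and Dörfler (2022) tune the radius in high-dimensional regression. Hsieh and Gan (2026) and Hu (2026) give tractable forms of robust portfolio problems.

In optimal transport, the reduction of quadratic costs to two moments goes back to Gelbrich (1990); see Nguyen et al. (2021) for portfolios. Cutler, Díaz and Drusvyatskiy (2024) express the distance to degenerate laws as an eigenvalue.

In large portfolio inference, Bodnar et al. (2019) test minimum variance weights, while Ding, Li and Zheng (2021) and Chang et al. (2026) study portfolio risk under factor models. We know of no earlier limit law for the profile around an estimated high-dimensional factor model.

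Section 2 gives the profile formula and the model. Section 3 derives the limit laws and the algorithm, Section 4 provides its guarantees, and Section 5 concludes. All proofs are in the Appendix.

We write $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\rm row}$ for the spectral norm, Frobenius norm, largest absolute column sum and largest Euclidean row norm. The pseudoinverse is $A^+$, the entrywise product is $\circ$, and $J$ is the orthogonal projector onto $\mathbf 1^\perp$. A bar denotes a time average, and $\mathrm{lrv}(y_t)=\sum_{k\in\mathbb Z}\mathrm{Cov}(y_0,y_k)$. The constants $c,C>0$ do not depend on $p$ or $T$.

## 2 Methodology

### 2.1 The Profile in Closed Form

Let $D_c$ be the optimal transport cost for $c(x,y)=\|x-y\|^2$. For a law $\mathbb Q$ with finite second moments, let $\mathcal U_\delta(\mathbb Q)=\{\mathbb P:D_c(\mathbb P,\mathbb Q)\le\delta\}$. As in BCZ, minimizing the worst risk over this ball amounts to solving

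$$\min_{w^\top\mathbf 1=1}\ \sqrt{w^\top S(\mathbb Q)w}+\sqrt\delta\,\|w\|. \tag{2.1}$$

Let $\Gamma_\delta(\mathbb Q)$ be the set of portfolios that solve (1.1) for some $\mathbb P\in\mathcal U_\delta(\mathbb Q)$. A portfolio solves (1.1) exactly when $JS(\mathbb P)w=0$. Its profile is therefore

$$\mathcal R(w;\mathbb Q)=\inf\{D_c(\mathbb P,\mathbb Q):JS(\mathbb P)w=0\}.$$

**Theorem 1.** *Let $S=S(\mathbb Q)$, which may be singular, and let $w^\top\mathbf 1=1$. Put $u=w/\|w\|$, $g=JSu$ and $\kappa=\lambda_{\max}\{S^{1/2}(uu^\top-J)S^{1/2}\}$. Then $\kappa\ge0$ and*

$$\mathcal R(w;\mathbb Q)=u^\top Su-\kappa=g^\top(JSJ+\kappa I)^+g. \tag{2.2}$$

*The infimum is attained, so $w\in\Gamma_\delta(\mathbb Q)$ if and only if $\mathcal R(w;\mathbb Q)\le\delta$.*

### 2.2 A Factor-structured Center

The returns follow

$$r_t=\mu+Bf_t+e_t,\qquad \mathrm Ef_tf_t^\top=I_K,\quad \mathrm Ee_t=0,\quad \mathrm Ee_tf_t^\top=0,\quad \mathrm{Var}(e_t)=\Sigma_e .$$

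Only $r_1,\dots,r_T$ are observed. Under (V), $\mu$ is arbitrary, $\mathrm Ef_t=0$, and we set $\hat\mu=\bar r$. Under (MV) we follow WYSZ in taking $\mu=\hat\mu=0$, so that the factors carry the expected returns.

Let $\hat B$ and $\hat f_t$ be the rank-$K$ principal component estimates from $r_t-\hat\mu$, normalized by $T^{-1}\sum_t\hat f_t\hat f_t^\top=I_K$. Let $\hat e_t$ be the residuals. Given a sparsity pattern $\mathcal M\in\{0,1\}^{p\times p}$, define

$$\hat\Sigma_e=\mathcal M\circ\frac1T\sum_t\hat e_t\hat e_t^\top,\qquad \hat\Pi=\hat B\hat B^+,\qquad \hat Q=I-\hat\Pi .$$

If $\hat\Sigma_e$ is not positive semidefinite, replace it by its diagonal. This will have vanishing probability.

Our center $\hat{\mathbb P}$ is the empirical law of $\hat\mu+\hat B\hat f_t$ convolved with $N(0,\hat Q\hat\Sigma_e\hat Q)$. Under (V),

$$S(\hat{\mathbb P})=\hat B\hat B^\top+\hat Q\hat\Sigma_e\hat Q .$$

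This is a variant of the estimator of Fan, Liao and Mincheva (2013). The projection $\hat Q$ removes a bias that can be as large as $p^{-1/2}$; compare (A.7) with (A.8).

## 3 Uncertainty Quantification

### 3.1 Choice of $\delta$ for the Factor Portfolio

We first revisit the setting of WYSZ. Let $F_t\in\mathbb R^K$, with $K\ge2$ fixed, be stationary and ergodic. Suppose it has mean $\mu_f$ and a positive definite covariance matrix with minimum variance weight $\phi$. The cost is the squared $\ell_\iota$ norm, and $1/\iota+1/q=1$.

Let $\mathcal R_T^f$ be the profile of $\phi$ under (V) around the empirical law. The surrogate $\mathcal R^{s}_T$ of WYSZ is the least cost of moving the empirical mean to $\mu_f$ while keeping the empirical second moment. The linearization idea of Blanchet, Kang and Murthy (2019) gives both limits.

**Proposition 1.** *Put $X_t=F_t-\mu_f$. If $T^{-1/2}\sum_tX_t\overset d\to Z_0$, then*

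$$T\mathcal R_T^{s}\overset d\to\sup_{\lambda,\ \Lambda=\Lambda^\top}\{2\lambda^\top Z_0-\mathrm E\|\Lambda F_t+\lambda\|_q^2\}.$$

*If $T^{-1/2}\sum_tJX_tX_t^\top\phi\overset d\to Z_1$, then*

$$T\mathcal R_T^f\overset d\to\sup_{\lambda\perp\mathbf 1}\{2\lambda^\top Z_1-\mathrm E\|(\lambda\phi^\top+\phi\lambda^\top)X_t\|_q^2\}.$$

**Remark 1.** When $\mu_f=0$, Jensen's inequality reduces the first limit to $\|Z_0\|_\iota^2$. Theorem 2 of WYSZ gives one quarter of this.

The surrogate also fails to bound the profile, because their equation (3.5) retains only one scalar consequence of the optimality condition. For example, take $\iota=2$ and i.i.d. $F_t=\sqrt{v_t}\,z_t$, where $z_t\sim N(0,I_K)$ is independent of $v_t>0$ and $\mathrm Ev_t=1$. The two limits are $\chi^2_K$ and $\tfrac12\mathrm E(v_t^2)\chi^2_{K-1}$. With five Gaussian factors, the nominal 95% radius of WYSZ has limiting coverage 76%. As $\mathrm Ev_t^2$ grows, the coverage tends to zero, even after the factor of four is restored.

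### 3.2 Choice of $\delta$ for the Asset Portfolio

Let $w^*$ solve (1.1) under the true law, and put $\mathcal R_T=\mathcal R(w^*;\hat{\mathbb P})$. Fix $\alpha_0\in(0,1)$. By Theorem 1, the smallest radius with coverage $1-\alpha_0$ is

$$\delta_T^*=\min\{\delta:P(\mathcal R_T\le\delta)\ge1-\alpha_0\}.$$

From now on,

$$u=w^*/\|w^*\|,\qquad x_t=u^\top(r_t-\mu-\tau\mathbf 1),\qquad \sigma^2=\mathrm Ex_t^2,\qquad a=\mathrm Ef_tx_t .$$

Limits are taken as $T\to\infty$ with $p=p_T$.

**Assumption 1.** $K\ge1$ is fixed, $\|B\|_{\rm row}\le C$ and $\lambda_{\min}(B^\top JB)\ge cp$. Under (MV), $\mathrm{Var}(f_t)\succeq cI$.

**Assumption 2.** The process $(f_t,e_t)$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le C\exp(-ck^c)$. For some $\nu>8$, we have $\|f_t\|_{L^\nu}\le C$ and $\|v^\top e_t\|_{L^\nu}\le C$ for all unit vectors $v$.

**Assumption 3.** $\mathcal M$ is symmetric, with unit diagonal and at most $C$ ones per row. Moreover, $\mathcal M\circ\Sigma_e=\Sigma_e$ and $\|\Sigma_e^{-1}\|_1\le C$.

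**Assumption 4.** $T=o(p^2)$. The sample means of $e_{it}$, $e_{it}f_t$ and $\mathcal M_{ij}e_{it}e_{jt}$ differ from their expectations by $o_P(1)$, uniformly in $i,j$.

**Assumption 5.** $\|\mathrm{lrv}(f_tx_t)\|\ge c\sigma^2$.

Assumption 1 asks that the loadings have a nondegenerate cross-sectional covariance, which is somewhat stronger than pervasiveness. Assumption 3 covers well-conditioned blocks of bounded size. The uniformity in Assumption 4 is automatic when $p=o(T^2)$, because each mean has fourth central moment $O(T^{-2})$ (Yokoyama, 1980). Under exponential tails it permits $\log p$ to grow like a small power of $T$ (Fan et al., 2013). We need neither cross-sectional independence nor a condition identifying the rotation of the factors.

Define

$$\xi_t=f_tx_t-a,\qquad \eta_t=e_tf_t^\top a+\{\mathcal M\circ(e_te_t^\top)-\Sigma_e\}u,$$

$$\Theta=J(BB^\top+\Sigma_e)J+\sigma^2I,\qquad \psi_t=\Theta^{-1/2}J(B\xi_t+\eta_t). \tag{3.1}$$

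**Theorem 2.** *Let Assumptions 1–5 hold, under either (V) or (MV). Let $Z\sim N(0,\Omega)$ with $\Omega=\mathrm{lrv}(\psi_t)$. Then*

$$T\mathcal R_T=\Big\|\frac1{\sqrt T}\sum_{t=1}^T\psi_t\Big\|^2+o_P(\sigma^2),\qquad \sup_{s}\big|P(T\mathcal R_T\le s)-P(\|Z\|^2\le s)\big|\to0 .$$

*The ratio of $T\delta_T^*$ to the $1-\alpha_0$ quantile of $\|Z\|^2$ tends to one, and $\delta_T^*\asymp\sigma^2/T$. Here $\sigma^2\asymp1$ under (V) and $\sigma^2\asymp p$ under (MV).*

In both cases the penalty $\sqrt{\delta_T^*}\|w^*\|$ in (2.1) has order $T^{-1/2}$ relative to the square root of the optimal risk, whatever the number of assets.

For Gaussian returns the limit is explicit. The same example shows why neither earlier uncertainty set would serve.

**Corollary 1.** *Under (V) and Assumptions 1–4, let $(f_t,e_t)$ be i.i.d. Gaussian, with $\Sigma_e=\mathrm{diag}(d_i)$ and $\mathcal M=I$.*

*(a) We have $T\mathcal R_T/\sigma^2-b\overset d\to\chi_K^2$, where*

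$$b=\sum_{i=1}^p\frac{d_i\|a\|^2+2d_i^2u_i^2}{\sigma^2(d_i+\sigma^2)}\asymp1 .$$

*(b) For the empirical law $\mathbb P_T$ of the returns, $\mathcal R(w^*;\mathbb P_T)\ge c\min(p,T)/T$ with probability tending to one.*

*(c) With probability tending to one, there is no $V\succeq0$ for which $w^*$ is the minimum variance portfolio of $\hat BV\hat B^\top+\hat\Sigma_e$.*

Thus the empirical center of BCZ needs a radius larger by a factor of order at least $\min(p,T)$. A ball on the factors alone, with $\hat B$ and $\hat\Sigma_e$ plugged in, misses $w^*$ at every radius.

**Remark 2.** Estimates of $K$ and $\mathcal M$ may be used if they are correct with probability tending to one. Examples are the criterion of Bai and Ng (2002) and hard thresholding with well-separated nonzero entries. Without pattern recovery we obtain only a rate. If $\Sigma_e\succeq cI$ and $\hat\Sigma_e$ is any estimator with $\|\hat\Sigma_e-\Sigma_e\|=O_P(\epsilon_T)$, where $\epsilon_T\to0$, then (A.9) gives $\mathcal R_T=O_P(T^{-1}+\epsilon_T^2)$ under (V).

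### 3.3 Implementation

We estimate $\Omega$ by batch means (Carlstein, 1986) and simulate a Gaussian norm, as Giessing and Fan (2023) do for high-dimensional means.

**Algorithm 1 (choice of $\delta$).**

1. Compute $\hat B,\hat f_t,\hat e_t$ and $\hat\Sigma_e$ as in Section 2.2.
2. Let $\hat w$ minimize $T^{-1}\sum_t(w^\top\hat B\hat f_t-\tau)^2+w^\top\hat\Sigma_ew$ subject to $w^\top\mathbf 1=1$.
3. Set $\hat u=\hat w/\|\hat w\|$, $\hat x_t=\hat u^\top(r_t-\hat\mu-\tau\mathbf 1)$, $\hat a=T^{-1}\sum_t\hat f_t\hat x_t$ and $\hat\sigma^2=T^{-1}\sum_t\hat x_t^2$. Substitute all the estimates in (3.1) to obtain $\hat\xi_t,\hat\eta_t,\hat\psi_t$.
4. Take $n=\lfloor T/\ell\rfloor$ consecutive blocks $I_j$ of length $\ell$. With independent standard normal $\varepsilon_j$, put $Z^*(\hat\psi)=(n\ell)^{-1/2}\sum_j\varepsilon_j\sum_{t\in I_j}\hat\psi_t$.
5. Let $T\hat\delta$ be the $1-\alpha_0$ quantile of $\|Z^*(\hat\psi)\|^2$ given the data.

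## 4 Theoretical Guarantee of the Selected Radius

### 4.1 Asymptotic Coverage

**Theorem 3.** *Let Assumptions 1–5 hold, and let $\ell\to\infty$ with $\ell=T^{o(1)}$. Suppose that*

$$\lambda_{\max}\Big(\frac1T\sum_te_te_t^\top\Big)=O_P(T^\beta)\quad\text{for some }\beta<1-2/\nu. \tag{4.1}$$

*Then, under either (V) or (MV),*

$$\hat\delta/\delta_T^*\overset P\to1\qquad\text{and}\qquad P\{w^*\in\Gamma_{\hat\delta}(\hat{\mathbb P})\}\to1-\alpha_0 .$$

The eigenvalue in (4.1) is always $O_P(p/\sqrt T)$, so the condition is automatic when $p=O(T^{5/4})$. For i.i.d. Gaussian data it is $O_P(1+p/T)$, and any $p=O(T^{2-\epsilon})$ is allowed.

### 4.2 Accuracy of the Robust Portfolio

**Theorem 4.** *Consider case (V), and write $\Sigma=\mathrm{Var}(r_t)$.*

*(a) Let Assumptions 1–5 hold and let $\delta=O_P(1/T)$. With probability tending to one, the solution of (2.1) with center $\hat{\mathbb P}$ lies in $\Gamma_\delta(\hat{\mathbb P})$. Uniformly over $w$ in this set,*

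$$\frac{\|w-w^*\|}{\|w^*\|}=O_P(T^{-1/2}),\qquad \frac{w^\top\Sigma w}{w^{*\top}\Sigma w^*}=1+O_P\Big(\frac1T+\frac p{T^2}\Big).$$

*(b) The first rate is optimal. For all large even $p$, all $T$ and every estimator $\check w$, there is an i.i.d. Gaussian model satisfying Assumptions 1–3 with $\mathcal M=I$ in which $P(\|\check w-w^*\|\ge cT^{-1/2}\|w^*\|)\ge1/2$.*

## 5 Conclusion

A Wasserstein ball around a projected factor fit can be calibrated exactly for the true portfolio of many assets. The radius reflects the estimation errors in the loadings and the idiosyncratic covariance, and for minimum variance it keeps the order $1/T$.

The high-dimensional results use the Euclidean cost and a known or recoverable sparsity pattern. They index the frontier by $\tau$, so they do not address the separate return floor $\rho$ of WYSZ. Finite-sample performance has not been examined here.

## References

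Aolaritei, L., S. Shafiee and F. Dörfler (2022). Wasserstein distributionally robust estimation in high dimensions. arXiv:2206.13269.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Blanchet, J., L. Chen and X. Y. Zhou (2022). Distributionally robust mean-variance portfolio selection with Wasserstein distances. *Management Science* 68, 6382–6410.

Blanchet, J., Y. Kang and K. Murthy (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.* 56, 830–857.

Bodnar, T., S. Dmytriv, N. Parolya and W. Schmid (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. *IEEE Trans. Signal Process.* 67, 4479–4493.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14, 1171–1179.

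Chang, J., Y. Ding, Z. Shi and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Cutler, J., M. Díaz and D. Drusvyatskiy (2024). The radius of statistical efficiency. arXiv:2405.09676.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 691–696.

Ding, Y., Y. Li and X. Zheng (2021). High dimensional minimum variance portfolio estimation under statistical factor models. *J. Econometrics* 222, 502–515.

Fan, J., Y. Liao and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. B* 75, 603–680.

Gelbrich, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* 147, 185–203.

Giessing, A. and J. Fan (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.

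Hsieh, C.-H. and R. Gan (2026). Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032.

Hu, Z. (2026). Mean-variance portfolio selection: statistical properties and distributionally robust optimization. arXiv:2610.15025.

Iyengar, G., H. Lam and T. Wang (2022). Hedging complexity in generalization via a parametric distributionally robust optimization framework. arXiv:2212.01518.

Li, D. and W.-L. Ng (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Math. Finance* 10, 387–406.

Lin, S., J. Blanchet, P. Glynn and V. A. Nguyen (2024). Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.

Markowitz, H. (1952). Portfolio selection. *J. Finance* 7, 77–91.

Nguyen, V. A., S. Shafiee, D. Filipović and D. Kuhn (2021). Mean-covariance robust risk measurement. arXiv:2112.09959.

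Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, R., Y. Yang, H. L. Shang and H. Zhu (2024). Uncertainty learning for high-dimensional mean-variance portfolio. arXiv:2405.16989. Our comments refer to this arXiv text.

Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52, 45–57.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorem 1

Testing the matrix that defines $\kappa$ on a null vector of $S$, or on $S^{-1/2}\mathbf 1$ if $S$ is invertible, shows that $\kappa\ge0$.

For $r\sim\mathbb Q$, let $X=r-\mathrm Er$ under (V) and $X=r-\tau\mathbf 1$ under (MV). Then $\mathcal R$ is the infimum of $\mathrm E\|U-X\|^2$ subject to $\mathrm E[JU(u^\top U)]=0$. Under (V) we take $U$ centered, since moving the mean only adds cost.

Let $U$ be feasible, and write $u^\top U=sv$ with $s\ge0$ and $\mathrm Ev^2=1$. If $s=0$, take $v$ standard normal and independent of $(U,X)$. In either case $J\,\mathrm E[Uv]=0$.

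Put $m=\mathrm E[Xv]$. Since $(y^\top m)^2\le y^\top Sy$ for all $y$, we have $m=S^{1/2}z$ with $\|z\|\le1$. Let $U^\perp$ and $X^\perp$ be the components orthogonal to $v$ in $L^2$. Then $u^\top U^\perp=0$, and

$$
\begin{aligned}
\mathrm E\|U-X\|^2&=\|\mathrm E[Uv]-m\|^2+\mathrm E\|U^\perp-X^\perp\|^2\\
&\ge\|Jm\|^2+\mathrm E(u^\top X^\perp)^2\\
&=u^\top Su-m^\top(uu^\top-J)m\ \ge\ u^\top Su-\kappa .
\end{aligned}
$$

If $\kappa=0$, the feasible choice $U=(I-uu^\top)X$ attains this bound. If $\kappa>0$, let $z$ be a unit eigenvector for $\kappa$, which lies in the range of $S$. Take $v=z^\top(S^{1/2})^+X$ and $m=S^{1/2}z$. Then

$$U=(I-J)mv+(I-uu^\top)(X-mv)$$

is feasible and attains the bound. This proves the first equality.

For the second, put $A=S^{1/2}J$ and $y=S^{1/2}u$, so that $g=A^\top y$. If $\kappa>0$, the eigenvector equation is $(\kappa I+AA^\top)z=y(y^\top z)$, which forces $y^\top z\ne0$. By the Woodbury identity,

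$$1=y^\top(\kappa I+AA^\top)^{-1}y=\kappa^{-1}\{u^\top Su-g^\top(JSJ+\kappa I)^{-1}g\}.$$

If $\kappa=0$, then $yy^\top\preceq AA^\top$. Thus $y$ lies in the range of $A$, and $g^\top(A^\top A)^+g=\|y\|^2=u^\top Su$. ∎

### A.2 Proof of Proposition 1

Let $F$ have the empirical law, and give a random displacement $\Delta$ the norm $|\Delta|=(\mathrm E\|\Delta\|_\iota^2)^{1/2}$. Each statistic has the form

$$\inf\{|\Delta|^2:c_T+\mathcal L\Delta+\mathcal Q(\Delta)=0\}.$$

Here $\mathcal L$ is linear with values in a fixed finite-dimensional space, and $\mathcal Q$ is a continuous quadratic map with $\|\mathcal Q(\Delta)\|\le C|\Delta|^2$. The constants and adjoints are as follows.

- For $\mathcal R_T^s$: $c_T=(\bar X,0)$ and $\mathcal L^*(\lambda,\Lambda)=\lambda+\Lambda F$, with $\Lambda$ symmetric.
- For $\mathcal R_T^f$: $c_T=J\,\mathrm{Var}(F)\phi$ and $\mathcal L^*\lambda=(\lambda\phi^\top+\phi\lambda^\top)(F-\bar F)$, with $\lambda\perp\mathbf 1$.

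By ergodicity, the seminorms $n_T(\theta)=(\mathrm E\|\mathcal L^*\theta\|_q^2)^{1/2}$ converge almost surely to their population version $n$. The convergence is locally uniform by convexity. The limit is a norm because the covariance is positive definite.

Hence $\mathcal L$ eventually has a uniformly bounded linear right inverse $\mathcal L^+$. By duality, the least norm of a solution of $\mathcal L\Delta=y$ is the dual norm $n_T^*(y)$.

Let $\Delta_0$ be a least-norm solution for $y=-c_T$. When $c_T$ is small, $y\mapsto-\mathcal Q(\Delta_0+\mathcal L^+y)$ maps a ball of radius $C\|c_T\|^2$ into itself. Brouwer's theorem gives a feasible displacement of norm at most $n_T^*(c_T)+C\|c_T\|^2$. Conversely, every feasible $\Delta$ satisfies $|\Delta|\ge n_T^*(c_T)-C|\Delta|^2$.

The square root of each statistic is therefore $n_T^*(c_T)+O_P(1/T)$. The result follows from $n^*(z)^2=\sup_\theta\{2\langle\theta,z\rangle-n(\theta)^2\}$. ∎

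### A.3 Basic Lemmas

Assumptions 1–4 are in force. Statements about inverses are understood to hold with probability tending to one.

**Lemma 1.** *Let $y_t$ be a centered function of $(f_t,e_t)$, of any dimension, with $\|y_t\|_{L^{\nu/2}}\le C$. Let $Z_y\sim N(0,\mathrm{lrv}(y_t))$.*

*(a) $\mathrm E\|\sum_{t\le k}y_t\|^2\le Ck$ for all $k$, and $\mathrm E\|Z_y\|^2\le C$.*

*(b) The Laplace transforms of $T\|\bar y\|^2$ and $\|Z_y\|^2$ differ by $o(1)$ at each positive argument.*

*(c) For $\ell$ as in Theorem 3, the Laplace transform of $\|Z^*(y)\|^2$ given the data differs from that of $\|Z_y\|^2$ by $o_P(1)$.*

*Proof.* We use the inequality of Davydov (1968): for $2<k\le\infty$ and variables separated by $j$ periods,

$$|\mathrm{Cov}(X,X')|\le C\alpha(j)^{1-2/k}\|X\|_{L^k}\|X'\|_{L^k}.$$

Let $\vartheta$ be an independent standard Gaussian vector. Let $M_\vartheta$ be the $L^{\nu/2}$ norm of $\vartheta^\top y_t$ given $\vartheta$, so that $\mathrm EM_\vartheta^{\nu/2}\le C$. The conditional autocovariances of $\vartheta^\top y_t$ at lags $j\ge1$ are at most $CM_\vartheta^2\alpha(j)^{1/2}$ in absolute value. Summing and averaging over $\vartheta$ gives (a).

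The classical identity $e^{-s^2\|z\|^2/2}=\mathrm E_\vartheta e^{is\vartheta^\top z}$ reduces (b) and (c) to the scalar sequence $\vartheta^\top y_t$. Since $M_\vartheta$ is tight, it suffices to argue uniformly over $\vartheta$ with $M_\vartheta$ bounded. Let $\omega^2$ be the long-run variance of this scalar sequence.

For (b), use blocks of length $m=\lfloor T^{1/5}\rfloor$ separated by gaps of length $\lfloor T^{1/10}\rfloor$. The omitted terms contribute variance $o(1)$ to the normalized sum. The characteristic function of the remaining sum factorizes over blocks, up to an error $CT\alpha(\lfloor T^{1/10}\rfloor)=o(1)$. Each of the $(1+o(1))T/m$ factors equals

$$1-\frac{s^2m}{2T}\{\omega^2+O(1/m)\}+O(m^3T^{-3/2}).$$

Their product is $e^{-s^2\omega^2/2}+o(1)$.

For (c), $\vartheta^\top Z^*(y)$ is conditionally normal, with variance $n^{-1}\sum_j\ell^{-1}(\sum_{t\in I_j}\vartheta^\top y_t)^2$. This average has mean $\omega^2+O(1/\ell)$. Each summand has $L^{\nu/4}$ norm $O(\ell)$, so Davydov's inequality bounds the variance of the average by $O(\ell^2/n)=o(1)$. ∎

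**Lemma 2.** *There is a scalar $c_0$ with $Ba+\Sigma_eu=c_0\mathbf 1$, and*

$$\|a\|+|c_0|+\max_i|u_i|\le Cp^{-1/2}.$$

*Moreover, $\sigma^2\asymp1$ under (V) and $\sigma^2\asymp p$ under (MV). Finally, $\|x_t\|_{L^\nu}+\|\xi_t\|_{L^{\nu/2}}\le C\sigma$, and both summands of $\eta_t$ are bounded in $L^{\nu/2}$.*

*Proof.* We have $cI\preceq\Sigma_e\preceq CI$. Optimality of $w^*$ reads $J(Ba+\Sigma_eu)=0$. Hence $a=-(JB)^+\Sigma_eu$, which bounds $a$ and then $c_0$. The identity $u=\Sigma_e^{-1}(c_0\mathbf 1-Ba)$ bounds the entries of $u$.

Under (V), $a=B^\top u$ and $\sigma^2=\|a\|^2+u^\top\Sigma_eu\asymp1$. Under (MV), the condition $\mathrm{Var}(f_t)\succeq cI$ gives

$$\sigma^2\asymp\|B^\top u\|^2+(\mathbf 1^\top u)^2+1\le Cp .$$

The matching lower bound follows from $c\le u^\top\Sigma_eu=c_0\mathbf 1^\top u-a^\top B^\top u$.

The moment bounds follow from the inequalities of Hölder and Minkowski, using

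$$\|\{\mathcal M\circ(e_te_t^\top)\}u\|^2\le Cp^{-1}\sum_{i,j}\mathcal M_{ij}e_{it}^2e_{jt}^2 .\qquad ∎$$

Let $\mathsf Y,\mathsf F,\mathsf E$ have columns $r_t,f_t,e_t$, and let $\mathsf x$ have entries $x_t$. All four are divided by $\sqrt T$, and under (V) they are also demeaned over time. Thus $\mathsf Y=B\mathsf F+\mathsf E$. With $\hat{\mathsf F}$ and $\hat{\mathsf E}$ scaled in the same way,

$$\hat{\mathsf F}\hat{\mathsf F}^\top=I,\qquad \hat B=\mathsf Y\hat{\mathsf F}^\top,\qquad \hat{\mathsf F}=\hat B^+\mathsf Y,\qquad \hat{\mathsf E}=\mathsf YP_\perp,\quad P_\perp=I-\hat{\mathsf F}^\top\hat{\mathsf F}.$$

Our statistics are invariant under orthogonal rotation of $\hat f_t$. By polar decomposition, we may therefore assume that $G=\mathsf F\hat{\mathsf F}^\top$ is symmetric positive semidefinite. Put $D=\mathsf E\hat{\mathsf F}^\top$, so that $\hat B=BG+D$, and put $\pi=\sqrt{p/T}$.

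Both $e_t$ and $B^\top e_t$ have $L^\nu$ norm $O(\sqrt p)$. Lemma 1(a) therefore gives

$$
\begin{gathered}
\|\mathsf F\mathsf F^\top-I\|=O_P(T^{-1/2}),\qquad \|\mathsf E\mathsf F^\top\|+\|\bar e\|=O_P(\pi),\\
\|\mathsf E\mathsf E^\top-\Sigma_e\|+\|(\mathsf E\mathsf E^\top-\Sigma_e)B\|=O_P(p/\sqrt T),\\
\|\mathsf E\mathsf x-\Sigma_eu\|+\|B^\top(\mathsf E\mathsf x-\Sigma_eu)\|=O_P(\sigma\pi).
\end{gathered}\tag{A.1}
$$

In each cross moment, demeaning contributes a term smaller than the stated bound by a factor $T^{-1/2}$. The next expansions are of the kind introduced by Bai (2003).

**Lemma 3.** *We have $\|\hat B\|_{\rm row}=O_P(1)$ and*

$$\|G-I\|+\|\hat{\mathsf F}-\mathsf F\|+p^{-1/2}\big(\|\hat B-B\|+\|\mathsf E\|\big)=O_P(T^{-1/4}), \tag{A.2}$$

$$D=\mathsf E\mathsf F^\top+o_P(\pi), \tag{A.3}$$

$$\|\hat\Sigma_e-\Sigma_e\|_1=o_P(1),\qquad \hat\Sigma_eu=\Big(\mathcal M\circ\frac1T\sum_te_te_t^\top\Big)u+o_P(T^{-1/2}). \tag{A.4}$$

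*Proof.* By (A.1) and $T=o(p^2)$, we have $\|\mathsf E\|^2=O_P(p/\sqrt T)$. Put $W=\mathsf FP_\perp=\mathsf F-G\hat{\mathsf F}$, so that $\hat{\mathsf E}=BW+\mathsf EP_\perp$.

The best rank-$K$ approximation property gives $\|\hat{\mathsf E}\|\le\|\mathsf E\|$. Hence $\|BW\|\le2\|\mathsf E\|$ and $\|W\|=O_P(T^{-1/4})$. Since $G^2=\mathsf F\mathsf F^\top-WW^\top$ and $\|D\|\le\|\mathsf E\|$, (A.2) follows. In particular, $\|\hat B^+\|=O_P(p^{-1/2})$ and $H:=\hat B^+B=I+o_P(1)$.

Write $\hat{\mathsf F}=H\mathsf F+L$ with $L=\hat B^+\mathsf E$. By (A.1),

$$\mathsf EL^\top=\mathsf E\mathsf E^\top(BG+D)(\hat B^\top\hat B)^{-1}=O_P(p^{-1/2}+T^{-1/2}+\sqrt p\,T^{-3/4})=o_P(\pi).$$

Since $D=\mathsf E\mathsf F^\top H^\top+\mathsf EL^\top$, this proves (A.3).

Next, $\|L\|^2=\|\hat B^+\mathsf EL^\top\|=o_P(T^{-1/2})$. From $\hat{\mathsf F}P_\perp=0$ we get $W=-H^{-1}LP_\perp$. Also $\mathsf EP_\perp L^\top=\mathsf EL^\top-D\hat{\mathsf F}L^\top$. Therefore

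$$\|W\|^2=o_P(T^{-1/2}),\qquad \|\mathsf EW^\top\|=o_P(\pi). \tag{A.5}$$

Assumption 4 gives $\|\mathsf E\|_{\rm row}=O_P(1)$, $\|\bar e\|_{\rm row}=o_P(1)$ and

$$\|D\|_{\rm row}\le\|\mathsf E\mathsf F^\top\|_{\rm row}+\|\mathsf E\|_{\rm row}\|\hat{\mathsf F}-\mathsf F\|=o_P(1).$$

This bounds $\|\hat B\|_{\rm row}$. Now expand

$$\hat{\mathsf E}\hat{\mathsf E}^\top-\frac1T\sum_te_te_t^\top=BWW^\top B^\top+BW\mathsf E^\top+\mathsf EW^\top B^\top-DD^\top-\bar e\bar e^\top,$$

where the last term is absent under (MV). Up to sign and transposition, each term is $A_1A_2^\top$ for one of the pairs $(B,BWW^\top)$, $(B,\mathsf EW^\top)$, $(D,D)$ and $(\bar e,\bar e)$. These matrices have at most $K$ columns. By (A.3) and (A.5), every pair satisfies

$$\|A_1\|_{\rm row}\|A_2\|_{\rm row}=o_P(1),\qquad \|A_1\|_{\rm row}\|A_2\|_F=o_P(\pi).$$

The masked remainder $\Delta$ thus has $\|\Delta\|_1=o_P(1)$ and $\|\Delta\|_F=o_P(\pi)$. By sparsity, $\|\Delta u\|\le C\|\Delta\|_F\max_i|u_i|=o_P(T^{-1/2})$. Together with Assumption 4, this proves (A.4). ∎

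**Lemma 4.** *Put $\gamma=\hat B^+(\mathsf Y\mathsf x-c_0\mathbf 1)$ and $\zeta=(\hat\Sigma_e-\Sigma_e)u+DG^{-1}a$. Then*

$$\gamma=\bar\xi+o_P(\sigma T^{-1/2}),\qquad \zeta=\bar\eta+o_P(T^{-1/2}),\qquad \|\hat\Pi u\|=o_P(\sigma^2T^{-1/2}). \tag{A.6}$$

*With $\hat S=S(\hat{\mathbb P})$, we have the exact identities*

$$J\hat Su=J\{\hat B\gamma+\hat Q(\zeta-\hat\Sigma_e\hat\Pi u)\}, \tag{A.7}$$

$$J(\hat B\hat{\mathsf F}\mathsf x+\hat\Sigma_eu)=J\{\hat B(\gamma+\hat B^+\hat\Sigma_eu)+\hat Q\zeta\}. \tag{A.8}$$

*Proof.* By Lemma 2,

$$\gamma=H(\mathsf F\mathsf x-a)+(\hat B^\top\hat B)^{-1}\{B+(\hat B-B)\}^\top(\mathsf E\mathsf x-\Sigma_eu).$$

The second term is $o_P(\sigma T^{-1/2})$ by (A.1) and (A.2), which gives the expansion of $\gamma$. That of $\zeta$ follows from (A.3), (A.4) and $\|a\|\le Cp^{-1/2}$.

Under (V),

$$\hat B^\top u=\hat{\mathsf F}\mathsf x=\gamma+c_0\hat B^+\mathbf 1=O_P(T^{-1/2}+p^{-1/2}),$$

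so $\|\hat\Pi u\|\le\|\hat B^+\|\|\hat B^\top u\|=o_P(T^{-1/2})$. Under (MV), $\|\hat\Pi u\|\le1=o(p/\sqrt T)$.

Since $\hat{\mathsf E}\hat{\mathsf F}^\top=0$, in both cases $J\hat Su=J(\hat B\hat{\mathsf F}\mathsf x+\hat Q\hat\Sigma_e\hat Qu)$. From $J\mathbf 1=0$ we get $J\hat B\hat{\mathsf F}\mathsf x=J(\hat B\gamma-c_0\hat Q\mathbf 1)$. From $\hat QB=-\hat QDG^{-1}$ we get $\hat Q(\hat\Sigma_eu-c_0\mathbf 1)=\hat Q\zeta$. These relations yield (A.7) and (A.8). ∎

When $p\gg T$, the estimate of $\Theta$ need not be close to $\Theta$ in relative spectral norm. The next lemma avoids this difficulty by changing the loadings in the matrix and in the vector together.

**Lemma 5.** *Let $s/\sigma^2\overset P\to1$ and $\hat\Theta=J(\hat B\hat B^\top+\hat\Sigma_e)J+sI$. For $y\in\mathbb R^K$ and $z\in\mathbb R^p$, put*

$$N(y,z)=\|\Theta^{-1/2}J(By+z)\|,\qquad \hat N(y,z)=\|\hat\Theta^{-1/2}J(\hat By+z)\|.$$

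*Then $N\le\|y\|+\|z\|/\sigma$ and $|\hat N-N|\le o_P(1)(\|y\|+\|z\|/\sigma)$, uniformly in $y,z$.*

*Proof.* Let $A=J\Sigma_eJ+\sigma^2I$. Completing the square gives

$$N^2=\min_{k\in\mathbb R^K}\big\{\|y+k\|^2+\|A^{-1/2}J(z-Bk)\|^2\big\}.$$

The same formula holds for $\hat N$, with $\hat B$ and $\hat A=J\hat\Sigma_eJ+sI$. We have $\sigma^2I\preceq A\preceq C\sigma^2I$ and $\|\hat A-A\|=o_P(\sigma^2)$.

Taking $k=0$ bounds both minima. The singular values of $JB$ and $J\hat B$ are at least $c\sqrt p$, so both minimizers satisfy $\sqrt p\,\|k\|/\sigma\le C(\|y\|+\|z\|/\sigma)$. Insert each minimizer into the other problem and use $\|\hat B-B\|=o_P(\sqrt p)$. ∎

### A.4 Proof of Theorem 2

Put $\zeta'=\zeta-\hat\Sigma_e\hat\Pi u$. In both cases

$$J\hat SJ=J(\hat B\hat B^\top+\hat Q\hat\Sigma_e\hat Q)J .$$

With probability tending to one, this matrix dominates both $J\hat B\hat B^\top J$ and $cJ$. Theorem 1 and (A.7) then give

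$$\sqrt{\mathcal R_T}\le\|\gamma\|+C\|\zeta'\|. \tag{A.9}$$

Here $\|\zeta'\|$ is $O_P(T^{-1/2})$ under (V) and $O_P(1)$ under (MV). Hence $\mathcal R_T=o_P(\sigma^2)$.

Next,

$$u^\top\hat Su=\|\mathsf x-\hat{\mathsf E}^\top u\|^2+u^\top\hat Q\hat\Sigma_e\hat Qu .$$

Under (V), the first term equals $\|\hat B^\top u\|^2=o_P(1)$ and the second is $\sigma^2+o_P(1)$. Under (MV), the first is $\sigma^2(1+o_P(1))$, since $\|\hat{\mathsf E}\|=o_P(\sqrt p)$, and the second is $O_P(1)$. Thus $\kappa=u^\top\hat Su-\mathcal R_T$ satisfies $\kappa/\sigma^2\overset P\to1$.

Take $s=\kappa$ in Lemma 5. Then

$$\hat\Theta-(J\hat SJ+\kappa I)=J(\hat\Pi\hat\Sigma_e+\hat Q\hat\Sigma_e\hat\Pi)J .$$

We have $\|\hat\Theta^{-1/2}J\hat\Pi\|\le\|\hat B^+\|=o_P(1)$ and $\|\hat\Theta^{-1}\|=O_P(1)$. So this difference is $o_P(1)$ after multiplication by $\hat\Theta^{-1/2}$ on both sides.

By (A.7), $J\hat Su=J(\hat B\gamma'+\zeta')$ with $\gamma'=\gamma-\hat B^+\zeta'$. By (A.6) and $c\le\sigma\le C\sqrt p$,

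$$\|\gamma'-\bar\xi\|+\|\zeta'-\bar\eta\|/\sigma=o_P(\sigma T^{-1/2}).$$

Theorem 1 and Lemma 5 now yield

$$\sqrt{\mathcal R_T}=(1+o_P(1))\,\hat N(\gamma',\zeta')=N(\bar\xi,\bar\eta)+o_P(\sigma T^{-1/2}).$$

Since $N(\bar\xi,\bar\eta)=\|\bar\psi\|$, the expansion follows.

By Lemmas 2 and 5, Lemma 1 applies to $\psi_t/\sigma$. To see that the limit is nondegenerate, take a unit $k\in\mathbb R^K$ and put $v=\Theta^{1/2}\{(JB)^+\}^\top k$. Then $\|v\|^2\le1+C\sigma^2/p\le C$, and

$$v^\top\psi_t=k^\top\xi_t+k^\top(JB)^+\eta_t .$$

The last term has long-run variance $O(1/p)$. Assumption 5 therefore gives $\|\Omega\|\ge c\sigma^2$.

Every subsequence now has a further subsequence along which

$$\|Z\|^2/\sigma^2\overset d\to\lambda\chi_1^2+Y, \tag{A.10}$$

with $\lambda>0$ and $Y\ge0$ independent of $\chi_1^2$. The limiting distribution function is continuous, vanishes at zero, and is strictly increasing wherever it is positive. By Lemma 1(b), $T\mathcal R_T/\sigma^2$ has the same limit. Pólya's theorem and the convergence of quantiles give the remaining claims. ∎

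### A.5 Proof of Corollary 1

Assumption 5 holds because $\mathrm{Var}(\xi_t)=\sigma^2I+aa^\top$. The covariance of $\eta_t$ is diagonal, with entries $\omega_i=d_i\|a\|^2+2d_i^2u_i^2=O(1/p)$, and $\sum_i\omega_i\ge c$. For deterministic $A\succeq0$ of bounded norm, Lemma 1(b) gives

$$T\bar\eta^\top A\bar\eta=\sum_iA_{ii}\omega_i+o_P(1), \tag{A.11}$$

since the corresponding Gaussian quadratic form has variance $O(1/p)$.

(a) By the Woodbury identity, $B^\top J\Theta^{-1}JB\to I_K$ and $\|B^\top J\Theta^{-1}\|=O(p^{-1/2})$. The matrix $J\Theta^{-1}J-(\Sigma_e+\sigma^2I)^{-1}$ has bounded norm and bounded rank. Theorem 2 and (A.11) give $T\mathcal R_T=T\|\bar\xi\|^2+\sigma^2b+o_P(1)$. Finally, $T\|\bar\xi\|^2/\sigma^2\overset d\to\chi_K^2$.

(b) Let $S$ be the sample covariance matrix. Let $O$ have $k=\lfloor\min(p,T)/2\rfloor$ orthonormal columns, all orthogonal to $\mathbf 1$ and $B$. Apply Cauchy–Schwarz in (2.2) with the vector $OO^\top g$, and use $\kappa\le u^\top Su$. This gives

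$$\mathcal R(w^*;\mathbb P_T)\ge\frac{\|O^\top Su\|^2}{\|O^\top SO\|+u^\top Su}.$$

The denominator is at most $C$ with probability tending to one, by the standard bound on the norm of a Gaussian matrix. The vectors $O^\top e_t$ are independent of $(x_t)$, because $O^\top\Sigma_eu=0$. Given $(x_t)$, the vector $O^\top Su$ is thus centered Gaussian with covariance $(u^\top Su)\,O^\top\Sigma_eO/T$. Its squared norm exceeds $ck/T$ with probability tending to one.

(c) Let $\hat Q_1$ and $Q_1$ project onto the orthogonal complements of $\mathrm{span}(\mathbf 1,\hat B)$ and $\mathrm{span}(\mathbf 1,B)$. Optimality for some $V$ would force $\hat Q_1\hat\Sigma_eu=0$. However, $\hat Q_1\hat\Sigma_eu=\hat Q_1\zeta$ by (A.8), and $\|\hat Q_1-Q_1\|=o_P(1)$. By (A.6) and (A.11), $T\|\hat Q_1\zeta\|^2=\sum_i\omega_i+o_P(1)$, which stays away from zero. ∎

### A.6 Proof of Theorem 3

*Step 1: the pilot portfolio.* Put $h=(\hat w-w^*)/\|w^*\|$ and

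$$\tilde\gamma=\gamma+\hat B^+\hat\Sigma_eu=O_P(\sigma T^{-1/2}+p^{-1/2}).$$

By (A.8), $h$ minimizes

$$\|\hat B^\top h+\tilde\gamma\|^2+h^\top\hat\Sigma_eh+2h^\top\hat Q\zeta\qquad\text{over }h\perp\mathbf 1 .$$

The competitor $-\{(J\hat B)^+\}^\top\tilde\gamma$ makes the first term vanish and has norm $O_P(T^{-1/2})$. The minimum is therefore at most $O_P(1/T)$. Since $\hat\Sigma_e\succeq cI$ and $\|\zeta\|=O_P(T^{-1/2})$, we obtain

$$\|h\|=O_P(T^{-1/2}),\qquad \|\hat B^\top h\|=O_P(\sigma T^{-1/4}).$$

Now $\hat u=(u+h)/\|u+h\|$. The vector with entries $\hat x_t/\sqrt T$ is $\hat{\mathsf x}=(\mathsf x+\mathsf Y^\top h)/\|u+h\|$. Since $\|\mathsf Y^\top h\|\le\|\hat B^\top h\|+\|\mathsf E\|\|h\|$, condition (4.1) gives

$$\|\hat u-u\|=O_P(T^{-1/2}),\qquad \|\hat{\mathsf x}-\mathsf x\|/\sigma=O_P(T^{-1/4}+T^{(\beta-1)/2}). \tag{A.12}$$

Hence $\hat\sigma^2/\sigma^2\overset P\to1$. By (A.4), also $\|\hat\Sigma_e\hat u-\Sigma_eu\|=O_P(T^{-1/2})$.

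The pilot satisfies $J(\hat B\hat a+\hat\Sigma_e\hat u)=0$. Thus $\hat a=-(J\hat B)^+\hat\Sigma_e\hat u$, and $\sqrt p\,\|\hat a-a\|=O_P(T^{-1/4})$. A Neumann series and (A.4) give $\|\hat\Sigma_e^{-1}\|_1=O_P(1)$. The argument of Lemma 2 then gives $\max_i|\hat u_i|=O_P(p^{-1/2})$.

*Step 2: the estimated scores.* Call a quantity *small* if it is $O_P(T^{-\epsilon})$ for some $\epsilon>0$. Let $|\cdot|_k$ be the $L^k$ norm of an array under uniform averaging over its indices.

The identity $\hat{\mathsf F}=H\mathsf F+\hat B^+\mathsf E$ gives $|\hat f|_\nu=O_P(1)$, and hence $\max_t\|\hat f_t\|=O_P(T^{1/\nu})$. Since $\|\hat B\|_{\rm row}=O_P(1)$, also $|\hat e|_\nu=O_P(1)$.

By (A.2), $|\hat f-f|_2$ is small. So is $|\hat e-e|_2$, because $\hat{\mathsf E}-\mathsf E$ has rank at most $2K$ and norm at most $2\|\mathsf E\|$. By interpolation, $|\hat f-f|_6$, $|\hat e-e|_6$ and $|\sqrt p(\hat u-u)|_6$ are small.

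By (A.12) and $\beta<1-2/\nu$, the right side of

$$|\hat f\hat x-fx|_2/\sigma\le\max_t\|\hat f_t\|\,|\hat x-x|_2/\sigma+|\hat f-f|_4\,|x|_4/\sigma$$

is small.

Each coordinate of $\sqrt p(\eta_t+\Sigma_eu)$ is a sum of boundedly many triple products, of the forms $e_{it}f_{kt}(\sqrt p\,a_k)$ and $e_{it}e_{jt}(\sqrt p\,u_j)$ with $\mathcal M_{ij}=1$. Replace the three factors by their estimates one at a time, and apply Hölder's inequality with three $L^6$ norms. It follows that $T^{-1}\sum_t\|\hat\eta_t-\eta_t\|^2$ is small.

Put $z_t=(\xi_t/\sigma,\eta_t/\sigma^2)$ and $\hat z_t=(\hat\xi_t/\sigma,\hat\eta_t/\sigma^2)$. We have shown that $T^{-1}\sum_t\|\hat z_t-z_t\|^2$ is small.

*Step 3: the quantile.* By Cauchy–Schwarz and $\ell=T^{o(1)}$,

$$\mathrm E\big[\|Z^*(\hat z)-Z^*(z)\|^2\mid\text{data}\big]\le\frac{2\ell}T\sum_t\|\hat z_t-z_t\|^2=o_P(1).$$

Lemma 1(a) gives $\|Z^*(z)\|=O_P(1)$. Lemma 5 with $s=\hat\sigma^2$ therefore yields $\|Z^*(\hat\psi)\|=\|Z^*(\psi)\|+o_P(\sigma)$.

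Along any subsequence satisfying (A.10), Lemma 1(c) shows that the conditional law of $\|Z^*(\hat\psi)\|^2/\sigma^2$ converges weakly in probability to the limit in (A.10). Hence $T\hat\delta/\sigma^2$ converges in probability to the $1-\alpha_0$ quantile of that limit. Theorem 2 and Slutsky's lemma complete the proof. ∎

### A.7 Proof of Theorem 4

(a) Work on the event $\hat S\succeq cI$. Let $w_\delta$ solve (2.1), and put $v=w_\delta/\|w_\delta\|$ and $s=(v^\top\hat Sv)^{1/2}$. The first-order condition is $J(\hat Sv+\sqrt\delta\,sv)=0$.

Let $X$ be a centered draw from $\hat{\mathbb P}$. The move $U=X+\sqrt\delta\,v(v^\top X)/s$ costs $\delta$, and

$$\mathrm{Var}(U)v=(1+\sqrt\delta/s)(\hat Sv+\sqrt\delta\,sv).$$

Hence $w_\delta\in\Gamma_\delta(\hat{\mathbb P})$.

Let $w_0$ be the minimum variance portfolio of $\hat S$, with variance $v_0\le w^{*\top}\hat Sw^*=O_P(\|w^*\|^2)$. For any portfolio $w$, put $\mathcal E(w)=(w-w_0)^\top\hat S(w-w_0)$, so that $w^\top\hat Sw=v_0+\mathcal E(w)$.

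In Theorem 1 applied to $w$, we have $g=J\hat SJ(w-w_0)/\|w\|$ and $(c+\kappa)\|w\|^2\le2w^\top\hat Sw$. Diagonalizing $J\hat SJ$ gives

$$\mathcal R(w;\hat{\mathbb P})\ge\frac c{c+\kappa}\,\frac{\mathcal E(w)}{\|w\|^2}\ge\frac c2\,\frac{\mathcal E(w)}{v_0+\mathcal E(w)} .$$

Thus $\mathcal E(w)=O_P(\|w^*\|^2/T)$ uniformly on $\Gamma_\delta(\hat{\mathbb P})$. By Theorem 2, the same bound holds at $w^*$.

It follows that $h=(w-w^*)/\|w^*\|$ satisfies $h^\top\hat Sh=O_P(1/T)$. This gives the first rate, and also $\|\hat B^\top h\|=O_P(T^{-1/2})$. By (A.3),

$$B^\top h=G^{-1}(\hat B-D)^\top h=O_P(T^{-1/2}+\sqrt p/T).$$

The variance ratio equals $1+h^\top\Sigma h/\sigma^2$, which gives the second rate.

(b) Pair the assets, and give both members of a pair the same loadings. Choose $B$ to satisfy Assumption 1 and $B^\top\mathbf 1=0$. For $s\in\{\pm1\}^{p/2}$ and $0<\epsilon\le1/2$, let $\Sigma_e^{-1}$ be diagonal, with entries $1+\epsilon s_j$ and $1-\epsilon s_j$ on pair $j$.

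Then $B^\top\Sigma_e^{-1}\mathbf 1=0$. Hence $w^*(s)=\Sigma_e^{-1}\mathbf 1/p$, and $\|w^*(s)\|^2=(1+\epsilon^2)/p$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Chapter 2) supplies at least $2^{p/16}$ sign vectors at mutual Hamming distance at least $p/16$. Their portfolios satisfy $\|w^*(s)-w^*(s')\|^2\ge\epsilon^2/(2p)$. The Kullback–Leibler divergences between the laws of the returns are at most those between the laws of $(f_t,e_t)_{t\le T}$, and so at most $CTp\epsilon^2$.

By Fano's inequality, every rule for identifying $s$ has worst-case error probability at least

$$1-\frac{CTp\epsilon^2+\log2}{(p/16)\log2}.$$

For $\epsilon$ a small multiple of $T^{-1/2}$ and $p$ large, this exceeds $1/2$. Applying the bound to the rule that selects the $w^*(s)$ nearest to $\check w$ proves the claim. ∎
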